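\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}

\title{The Sharp Rate of Slow Deterioration in the\\ Random Feature Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near the interpolation threshold, the test error of a random feature model trained by gradient flow can become very large, but it does so slowly. We determine how slowly. For $m$ bounded features, $n$ noiseless samples and a target in the unit ball of the kernel's Hilbert space, the worst-case expected squared error at time $t\ge1$ is, up to absolute constants,
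\[
\Big(\frac1t+\frac Ln\Big)\Big(1+\frac tm\Big),\qquad L=\log\big(e+\min\{t/n,\,m,\,n\}\big).
\]
When $m=n$ and the target is the leading eigenfunction of the kernel, the error stays $O(n^{-1/2})$ up to a time of order $n^{3/2}/\log n$, and this order is optimal. Ma, Wu and E obtained $n^{1/4}$ under an additional spectral assumption.
\end{abstract}

\section{Introduction}

When a model with $m$ random features is fitted to $n$ samples, the minimum-norm solution may generalize very badly for $m\approx n$. This is the peak of the double descent curve \cite{BHMM}, and it comes from the small eigenvalues of the Gram matrix. Ma, Wu and E \cite{MWE} observed that the same eigenvalues delay the damage: along the gradient flow, the test error stays small for a long time before it rises. They called this \emph{slow deterioration}.

Their main theorem treats $m=n$ and the target $\psi_1$, the leading eigenfunction of the kernel operator. It assumes that the leading singular vectors of the feature matrix behave like their population counterparts. It then bounds the test error, by which we always mean the squared $L^2$ error, by a constant times
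\begin{equation}\label{eq:old}
e^{-2\hat\lambda_1^2t}+n^{-1/2}\Big(1+\min\big\{t,\ \hat\lambda_{\lfloor\sqrt n\rfloor+1}^2t^2,\ \hat\lambda_n^{-2}\big\}\Big),
\end{equation}
where $\hat\lambda_1^2\ge\hat\lambda_2^2\ge\cdots$ are the eigenvalues of the Gram matrix. They deduce an error $O(n^{-1/2})$ for $\log n\lesssim t\lesssim n^{1/4}$.

We remove the spectral assumption and find the true worst-case rate. In the setting of \eqref{eq:old}, with $\mu_1$ the leading eigenvalue of the kernel operator, our bound is
\begin{equation}\label{eq:new}
\E\|\hat f_t-\psi_1\|^2\le 2e^{-2\mu_1t}+\frac C{\mu_1}\Big(\frac1n+\frac t{n^2}\log\big(e+\min\{t/n,n\}\big)\Big).
\end{equation}
Thus the error falls to $O(1/n)$ and remains there until $t\asymp n$. It is $O(n^{-1/2})$ until $t\asymp n^{3/2}/\log n$, and it is $o(1)$ as long as $t=o(n^2/\log n)$. None of these three times can be improved.

The sections below prove matching upper and lower bounds for all $m$, $n$ and $t\ge1$. Two effects combine in the worst case. The features leave a residual of squared size $1/m$, and the flow fits this residual with a function that is small on the sample but large elsewhere. The main difficulty is the factor $L$. Some directions are underrepresented in the sample at the scale $(\log n)/n$, but the flow cannot concentrate on them quickly. We show that by time $t\ge 2n$ it can exploit only the scale $\log(t/n)/n$.

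\section{Related work}

Double descent for random features was computed asymptotically in \cite{MM}, and slow overfitting of linear models was studied in \cite{AS}. Bodin and Macris \cite{BM} obtained the whole gradient flow curve for Gaussian inputs in the proportional limit. Non-asymptotic deterministic equivalents for ridge regression are given in \cite{DLM}. These results are more precise than ours where they apply, but they need Gaussian data or concentration properties of the features.

For bounded features, learning rates are known for ridge regression \cite{RudiR,LN,Wang} and for gradient and other spectral methods \cite{CRR,EMW,NM}. These rates concern a well-chosen regularization level or stopping time. They do not determine how the error grows afterwards.

The closest results are distribution-free bounds for linear regression. Mourtada and Rosasco \cite{MR} bound the bias of well-specified ridge regression by $(1+\kappa)^2$ times the optimal regularized excess risk, where $1/(n\kappa)$ is the ridge parameter. Here $\kappa$ corresponds to $t/n$. Rudelson's inequality \cite{Rud} leads instead to a factor $1+\kappa\log\min\{m,n\}$, in the manner of \cite{VZ}. The first factor has the right order for $\kappa=O(1)$, and the second for polynomially large $\kappa$. Proposition~\ref{prop:ridge} gives $1+\kappa\log(e+\min\{\kappa,m,n\})$, which is of smaller order than both in between. It also allows misspecification and complex ridge parameters, and this lets us pass to gradient flow.

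For realizable least squares at long horizons, Zhang, Teng and Zhang \cite{ZTZ} record the upper bound $O(1/t+\log^3n/n)$, using \cite{SST}. Their lower bound is $\Omega(1/t+1/n)$, and they conjecture a long-horizon rate $O(1/n)$. Remark~\ref{rem:real} gives the exact rate for the flow. Our lower bounds use a weak coupling of strength $t^{-1/2}$, as theirs do. They also use a coupon collector argument, which appears in \cite{VZ} to show that \emph{some} constrained least squares solution has error $\gtrsim(\log n)/n$. In our setting the flow itself must produce the bad solution. We are not aware of earlier matching bounds for the deterioration phase under boundedness alone.

\section{Study of an example}\label{sec:ex}

Let $x_1,\dots,x_n\sim\pi$ and $b_1,\dots,b_m\sim\mu$ be independent, and let $y_i=f^*(x_i)$. Put
\[
\vp(x)=m^{-1/2}\big(\phi(x;b_j)\big)_{j\le m},\qquad f_\theta=\vp^T\theta,\qquad \vp_i=\vp(x_i),\qquad S=\sum_{i=1}^n\vp_i\vp_i^T .
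\]
The training error is $\hL(\theta)=\frac1n\sum_i(f_\theta(x_i)-y_i)^2$. The gradient flow $\dot\theta_t=-\frac12\nabla\hL(\theta_t)$, $\theta_0=0$, has the solution
\begin{equation}\label{eq:sol}
\theta_t=\frac{1-e^{-tS/n}}{S}\sum_i\vp_iy_i,\qquad \hat f_t:=f_{\theta_t},
\end{equation}
where the function of $S$ is extended continuously to $0$. This is the flow of \cite{MWE}, in the same unit of time. The nonzero eigenvalues of $S/n$ are the nonzero $\hat\lambda_k^2$.

Norms are Euclidean for vectors, operator norms for matrices, and $L^2(\pi)$ norms for functions. The letters $c,C$ denote positive absolute constants that may change from line to line, and
\[
L=\log\big(e+\min\{t/n,m,n\}\big).
\]
We make only the following assumption.

\begin{assumption}\label{ass}
$|\phi|\le1$, and $f^*=\int a^*(b)\phi(\cdot\,;b)\,\mu(db)$ with $\|a^*\|_{L^2(\mu)}\le1$.
\end{assumption}

Before proving upper bounds, we examine a model in which the deterioration can be followed by hand. We use a standard inequality; see \cite{PZTT} for general versions. If $\theta^\circ$ fits the training data exactly, then $\frac d{dt}\|\theta_t-\theta^\circ\|^2=-2\hL(\theta_t)$. Since $\hL(\theta_t)$ is nonincreasing,
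\begin{equation}\label{eq:basic}
t\hL(\theta_t)+\|\theta_t-\theta^\circ\|^2\le\|\theta^\circ\|^2 .
\end{equation}

Fix a large absolute constant $A$ and a time $t\ge An$. Set
\begin{equation}\label{eq:par}
N=\max\Big\{1,\Big\lfloor\sqrt{\min\{t/n,m,n\}/A}\Big\rfloor\Big\},\qquad \varrho=1-(2N)^{-1/n},\qquad \delta=\sqrt{A/t}.
\end{equation}
Then $N^2\le t/(An)$, $N\delta\le n^{-1/2}$ and $\log(2N)/(2n)\le\varrho\le N/n$. In particular $\varrho\ge cL/n$, with $c$ depending only on $A$.

The inputs are $N$ \emph{sites} $1,\dots,N$, each of probability $\varrho$, and a point $*$ carrying the remaining mass. With probability $q=1/(4\min\{t,m\})$, a feature is the indicator $\one_*$. Otherwise it is a \emph{sign feature}: $b$ is uniform in $\{\pm1\}^N$ and
\[
\phi(k;b)=b(k),\qquad \phi(*;b)=\delta\sum_{k=1}^Nb(k).
\]
The target is $f^*=\gamma\one_*$ with $\gamma=\sqrt q$. Assumption~\ref{ass} holds with $a^*=q^{-1/2}$ on the indicator feature and $a^*=0$ elsewhere. If the sample misses a site, the flow can fit the label at $*$ by taking a large value at that site.

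\begin{proposition}\label{prop:ex}
In this model, $\E\|\hat f_t-f^*\|^2\ge c\,\frac Ln\big(1+\frac tm\big)$.
\end{proposition}

\begin{proof}
Let $s$ be the number of sites missed by the sample. Then
\[
\Pr(s=1)\ge\E s-\E s(s-1)\ge N(1-\varrho)^n-N^2(1-\varrho)^{2n}=\tfrac14 .
\]
We also require that at least half of the sample equal $*$. If $N=1$, this follows from $s=1$. If $N\ge2$, it fails with probability at most $2N\varrho\le2/A$.

Let $\hat q$ be the fraction of indicator features, and let $\hat C=\frac1m\sum_jb_jb_j^T$, summed over the sign features. Since $\hat q>1/t$ forces $\hat q\ge4q$, we have $\hat q\le1/t$ with probability at least $3/4$. We also require $\hat C\succeq\frac12$. If $N=1$, this follows from $\hat C=1-\hat q$. If $N\ge2$, it fails with probability at most $16/A$, because $\E\hat C\succeq\frac34$ and $\E\|\hat C-\E\hat C\|_F^2\le N^2/m\le1/A$. The data and features are independent, so all these events hold together with probability at least $1/8$. Assume that they do, and let $k^*$ be the missed site.

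Put $\theta_j^\circ=(\gamma/\delta)m^{-1/2}b_j^T\hat C^{-1}e_{k^*}$ on the sign features, and zero elsewhere. Then
\begin{equation}\label{eq:spike}
f_{\theta^\circ}=\gamma\one_*+\frac\gamma\delta\one_{k^*},\qquad \|\theta^\circ\|^2\le\frac{2\gamma^2t}A .
\end{equation}
This fits the data, so \eqref{eq:basic} gives $\hL(\theta_t)\le2\gamma^2/A$. Hence
\[
|\hat f_t(*)-\gamma|\le\frac{2\gamma}{\sqrt A},\qquad
\delta\sum_{k\ne k^*}|\hat f_t(k)|\le\delta\sqrt{Nn\hL(\theta_t)}\le\gamma\sqrt{2/A}.
\]
The indicator features contribute at most $\sqrt{\hat q}\,\|\theta_t-\theta^\circ\|\le\gamma\sqrt{2/A}$ to $\hat f_t(*)$. The sign features contribute exactly $\delta\sum_k\hat f_t(k)$. Therefore $\delta\hat f_t(k^*)\ge\gamma(1-5/\sqrt A)\ge\gamma/2$. The site $k^*$ alone then gives an error of at least
\[
\frac{\varrho\gamma^2t}{4A}=\frac{\varrho}{16A}\max\{1,t/m\}.\qedhere
\]
\end{proof}

\section{Theoretical analysis}

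We now show that no model deteriorates faster than this example. Following \cite{RahimiR}, we compare with the Monte Carlo coefficients $\theta^\circ_j=a^*(b_j)/\sqrt m$. By independence of the features,
\begin{equation}\label{eq:mc}
\E\|\theta^\circ\|^2\le1,\qquad \E\|f_{\theta^\circ}-f^*\|^2\le\frac1m .
\end{equation}
We begin with the estimate that known tools provide. Let $L_\infty=\log(e+\min\{m,n\})$ and
\[
d(t)=\max_{k:\hat\lambda_k>0}\frac{1-e^{-\hat\lambda_k^2t}}{\hat\lambda_k},\qquad
U(t)=\frac1t+\frac1m+\frac{L_\infty}n\Big(1+\frac{d(t)^2}m\Big),
\]
with $d(t)=0$ if $S=0$. Note that $d(t)$ is at most $\sqrt t$, and at most the reciprocal of the smallest nonzero $\hat\lambda_k$.

\begin{theorem}\label{thm:rough}
Under Assumption~\ref{ass}, $\ \E\sup_{t>0}\big(\|\hat f_t-f^*\|^2/U(t)\big)\le C$.
\end{theorem}

\begin{proof}
Draw a second sample $\tilde x_1,\dots,\tilde x_n$ and define $\tilde S$ from it. Let $\Gamma$ be the positive part of the largest eigenvalue of $\tilde S-3S$. Given the features and the unordered pairs $\{x_i,\tilde x_i\}$, the mean of $\Gamma$ is at most $CL_\infty$. This form of Rudelson's inequality is proved in Lemma~\ref{lem:mom}.

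Put $\xi=f^*-f_{\theta^\circ}$, $\sigma^2=\frac1n\sum_i(\xi(x_i)^2+\xi(\tilde x_i)^2)$ and $v_t=\theta_t-\theta^\circ$. By \eqref{eq:sol},
\[
v_t=-e^{-tS/n}\theta^\circ+\frac{1-e^{-tS/n}}S\sum_i\vp_i\xi(x_i).
\]
Thus $\|v_t\|\le\|\theta^\circ\|+d(t)\sigma$ and $\|(S/n)^{1/2}v_t\|\le\|\theta^\circ\|/\sqrt t+\sigma$. Since $\tilde S\preceq3S+\Gamma$, for every $t$ we get
\[
\frac{v_t^T\tilde Sv_t}{n\,U(t)}\le Z:=6\Big(1+\frac\Gamma{L_\infty}\Big)\big(\|\theta^\circ\|^2+m\sigma^2\big).
\]
The last factor depends only on the features and the unordered pairs, so $\E Z\le C$ by \eqref{eq:mc}. Averaging over the second sample turns the left side into $\|\hat f_t-f_{\theta^\circ}\|^2/U(t)$, and the right side remains independent of $t$. Finally, $\|\xi\|^2/U(t)\le m\|\xi\|^2$, which has mean at most $1$.
\end{proof}

Theorem~\ref{thm:rough} covers data-dependent stopping times. It is not sharp at a given time, because $\Gamma$ charges the flow for the worst direction in the sample, whether or not the flow has moved in that direction. The next proposition removes this loss. It is the main technical step and is proved in Appendix~\ref{app:ridge}. We take complex ridge parameters $\omega\ne0$ with $|\arg\omega|\le2\pi/3$, for which
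\begin{equation}\label{eq:sector}
|s+\omega|\ge\tfrac12(s+|\omega|)\qquad(s\ge0).
\end{equation}

\begin{proposition}\label{prop:ridge}
Let $(\vp_i,y_i)_{i\le n}$ be independent copies of any $(\vp,y)\in\R^m\times\R$ with $\|\vp\|\le1$ and $\E y^2<\infty$. Let $\Sigma=\E\vp\vp^T$, $S=\sum_i\vp_i\vp_i^T$ and, for $\omega$ as above,
\[
\hat\theta_\omega=(S+n\omega)^{-1}\sum_i\vp_iy_i,\qquad \bar\theta_\omega=(\Sigma+\omega)^{-1}\E\vp y,\qquad \kappa=\frac1{n|\omega|}.
\]
Then
\[
\E\|\Sigma^{1/2}(\hat\theta_\omega-\bar\theta_\omega)\|^2\le C\kappa\log\big(e+\min\{\kappa,m,n\}\big)\,
\min_{\theta\in\R^m}\big\{\E(y-\vp^T\theta)^2+|\omega|\|\theta\|^2\big\}.
\]
\end{proposition}

Write $\phi_b=\phi(\cdot\,;b)$. Let $\cK=\E_b\,\phi_b\otimes\phi_b$ be the kernel operator on $L^2(\pi)$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenfunctions $\psi_k$. The flow with infinitely many features and samples is $f_t^\infty=(1-e^{-t\cK})f^*$. Our main theorem bounds the distance to it.

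\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all $m,n\ge1$ and $t>0$,
\begin{equation}\label{eq:main}
\E\|\hat f_t-f_t^\infty\|^2\le C\Big(\frac1m+\frac Ln+\frac{tL}{mn}\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:main2}
\E\|\hat f_t-f^*\|^2\le C\Big(\frac1t+\frac Ln\Big)\Big(1+\frac tm\Big).
\end{equation}
If instead $|\phi|\le1$ and $f^*=\psi_k$ with $\mu_k>0$, then
\begin{equation}\label{eq:main3}
\E\|\hat f_t-\psi_k\|^2\le2e^{-2\mu_kt}+\frac C{\mu_k}\Big(\frac1m+\frac Ln+\frac{tL}{mn}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the boundary of $\{|\zeta|\ge1,\ |\arg\zeta|\le2\pi/3\}$, oriented upwards. By the residue theorem,
\[
\frac{1-e^{-ts}}s=\frac1{2\pi\mathrm i}\int_{\mathcal C}\frac{e^\zeta}\zeta\,\frac{d\zeta}{s+\zeta/t}\qquad(s\ge0).
\]
Put $\omega=\zeta/t$, $\cK_m=\frac1m\sum_j\phi_{b_j}\otimes\phi_{b_j}$, $r=\omega(\cK+\omega)^{-1}f^*$ and $r_m=\omega(\cK_m+\omega)^{-1}f^*$. Define $\bar\theta_\omega$ conditionally on the features, so that $f_{\bar\theta_\omega}=f^*-r_m$. Then
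\[
\hat f_t-f_t^\infty=\frac1{2\pi\mathrm i}\int_{\mathcal C}\frac{e^\zeta}\zeta\,(I_\omega+J_\omega)\,d\zeta,\qquad
I_\omega=f_{\hat\theta_\omega}-f_{\bar\theta_\omega},\quad J_\omega=r-r_m .
\]
Since $\int_{\mathcal C}|e^\zeta/\zeta|\,|d\zeta|<\infty$, Minkowski's inequality reduces \eqref{eq:main} to bounds on $I_\omega$ and $J_\omega$ that are uniform in $|\omega|\ge1/t$.

For $I_\omega$, apply Proposition~\ref{prop:ridge} given the features, and bound the minimum by its value at $\theta^\circ$. By \eqref{eq:mc} and $\kappa\le t/n$,
\[
\E\|I_\omega\|^2\le C\kappa L\Big(\frac1m+|\omega|\Big)\le C\,\frac Ln\Big(1+\frac tm\Big).
\]

For $J_\omega$, let $\mathcal Ta=\int a(b)\phi_b\,\mu(db)$, so that $\cK=\mathcal T\mathcal T^*$. Polar decomposition gives $f^*=\cK^{1/2}h$ with $\|h\|\le1$. By independence and \eqref{eq:sector},
\[
\E\|(\cK_m-\cK)r\|^2\le\frac1m\E_b|\langle\phi_b,r\rangle|^2=\frac{|\omega|^2}m\|\cK(\cK+\omega)^{-1}h\|^2\le\frac{4|\omega|^2}m .
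\]
The resolvent identity gives $J_\omega=(\cK_m+\omega)^{-1}(\cK_m-\cK)r$. Hence $\E\|J_\omega\|^2\le16/m$, and \eqref{eq:main} follows.

Next, $\|f_t^\infty-f^*\|^2=\|\cK^{1/2}e^{-t\cK}h\|^2\le1/t$, which gives \eqref{eq:main2}. Finally, $\sqrt{\mu_k}\,\psi_k$ satisfies Assumption~\ref{ass} with $a^*=\mathcal T^*\psi_k/\sqrt{\mu_k}$. The flow is linear in the target, so \eqref{eq:main} gives \eqref{eq:main3}.
\end{proof}

Since $L\le1+t/n$, the case $m=n$, $k=1$ of \eqref{eq:main3} is \eqref{eq:new}. Both the general bound and the sampling terms in \eqref{eq:new} are attained.

\begin{theorem}\label{thm:lower}
(a) For all $m,n\ge1$ and $t\ge1$, there is a model satisfying Assumption~\ref{ass} with
\[
\E\|\hat f_t-f^*\|^2\ge c\Big(\frac1t+\frac Ln\Big)\Big(1+\frac tm\Big).
\]
(b) For all $m=n\ge C$ and $t>0$, there is a model with $|\phi|\le1$, $\mu_1\ge c$ and $f^*=\psi_1$ such that
\[
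\E\|\hat f_t-\psi_1\|^2\ge c\Big(\frac1n+\frac{tL}{n^2}\Big).
\]
\end{theorem}

\begin{proof}
For $t\ge An$ we have $1/t\le L/n$, so (a) follows from Proposition~\ref{prop:ex}. For $t<An$ we have $L/n\le C/t$, so it suffices to attain $1/t$ and $1/m$ separately. The constant model $\phi=f^*=t^{-1/2}$ has error $e^{-2}/t$. For $1/m$, let $\phi_b\equiv1$ with probability $1/(2m)$ and $\phi_b\equiv0$ otherwise, and let $f^*\equiv(2m)^{-1/2}$. All the features vanish with probability at least $1/2$, so the expected error is at least $1/(4m)$. Part (b) is proved in Appendix~\ref{app:eig}.
\end{proof}

The three regimes described in \cite{MWE} now have explicit boundaries. For $m=n$ and $f^*=\psi_1$, the bound decays exponentially until $t\asymp\log n$. It stays at the level $1/n$ until $t\asymp n$, and then grows like $tL/n^2$. This determines how long a given accuracy can be guaranteed.

\begin{corollary}\label{cor}
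Let $m=n$, $|\phi|\le1$, $f^*=\psi_1$ and $2\le s\le n$. Then
\[
\E\|\hat f_t-f^*\|^2\le\frac C{\mu_1}\,\frac sn\qquad\text{for}\qquad \frac{\log n}{2\mu_1}\le t\le\frac{ns}{\log s}.
\]
Conversely, if $n\ge C$ and $R\ge1$, then at time $t=Rns/\log s$ some such model with $\mu_1\ge c$ has expected error at least $cRs/n$.
\end{corollary}

\begin{proof}
On the stated interval, $e^{-2\mu_1t}\le1/n$ and $L\le C\log s$. Apply \eqref{eq:new}, noting that $\mu_1\le1$. At time $Rns/\log s$ we have $L\ge c\log s$, and Theorem~\ref{thm:lower}(b) applies.
\end{proof}

Taking $s=\sqrt n$ gives the accuracy considered in \cite{MWE} and the time $n^{3/2}/\log n$.

\begin{remark}\label{rem:real}
Consider realizable least squares in unrestricted dimension: $y=\vp^T\theta^*$ with $\|\vp\|,\|\theta^*\|\le1$. For $n\ge2$ and $t\ge1$, the worst-case risk of gradient flow has order
\[
\frac1t+\frac{\log(e+\min\{t/n,n\})}n .
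\]
For the upper bound, the minimum in Proposition~\ref{prop:ridge} is at most $|\omega|$, and the proof of Theorem~\ref{thm:main} applies with $J_\omega=0$. For the lower bound, the constant model handles $t<An$. For $t\ge An$, omit $m$ from \eqref{eq:par} and take $\vp(k)=e_k$, $\vp(*)=t^{-1/2}e_0+\delta\sum_{k=1}^Ne_k$ and $\theta^*=e_0$. The proof of Proposition~\ref{prop:ex}, with $\gamma=t^{-1/2}$ and $\theta^\circ=(\gamma/\delta)e_{k^*}$, gives risk at least $c\varrho$. So, for the flow on least squares, the rate $O(1/n)$ conjectured in \cite{ZTZ} holds only up to this logarithm.
\end{remark}

\section{Discussions}

We have determined the worst-case learning curve of gradient flow with bounded random features, up to absolute constants. Three questions remain.

The first concerns particular models. Our extremal examples depend on $t$, $m$ and $n$, and Theorem~\ref{thm:main} makes no use of spectral decay, unlike the middle entry of the minimum in \eqref{eq:old}. A fixed model, such as ReLU features on the sphere, may deteriorate more slowly.

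The second concerns uniformity in time. The sharp bound holds in expectation at each fixed time. We do not know whether $L_\infty$ can be replaced by $L$ in Theorem~\ref{thm:rough}.

The third concerns trained features. Our proofs use the linearity of the model, and they do not cover two-layer networks whose inner weights move.

\appendix

\section{The sampling error of ridge regression}\label{app:ridge}

We prove Proposition~\ref{prop:ridge}. The leave-one-out steps follow the approach of \cite{MR}; see also \cite{LGH} for their use with contour integrals. Write $\bar\theta=\bar\theta_\omega$ and
\[
z=n\omega,\qquad \lambda=|z|=1/\kappa,\qquad \xi=y-\vp^T\bar\theta,\qquad D=n\E|\xi|^2+\lambda\|\bar\theta\|^2 .
\]
Then $n\E\vp\xi=z\bar\theta$. Let $F$ map $\theta$ to the random variable $\vp^T\theta\in L^2$, and let $\mathfrak m$ be the spectral measure of $FF^*$ at $y$. We have $\xi=\omega(FF^*+\omega)^{-1}y$ and $\bar\theta=F^*(FF^*+\omega)^{-1}y$. By \eqref{eq:sector},
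\[
\frac Dn=\int\frac{|\omega|(s+|\omega|)}{|s+\omega|^2}\,\mathfrak m(ds)\le4\int\frac{|\omega|}{s+|\omega|}\,\mathfrak m(ds).
\]
The last integral equals the minimum in the proposition.

Draw $2n$ independent samples indexed by $\alpha=(i,\pm1)$, and independent uniform signs $\eps_1,\dots,\eps_n$. We write $\alpha\in i$ if $\alpha$ belongs to the $i$th pair, and $\alpha\in B$ if this holds for some $i\in B$. The training set is $\{(i,\eps_i):i\le n\}$. Its feature vectors are denoted $\vp_i$, and those of the other $n$ samples $\tilde\vp_i$. Put
\[
\tilde S=\sum_i\tilde\vp_i\tilde\vp_i^T,\qquad T=S+\tilde S,\qquad v=\hat\theta_\omega-\bar\theta,\qquad X=v^*\tilde Sv,\qquad Y=v^*Sv .
\]
The matrix $T$ does not depend on $\eps$. Since $\E X=n\E\|\Sigma^{1/2}v\|^2$, it suffices to prove
\begin{equation}\label{eq:goal}
\E X\le C\kappa\log\big(e+\min\{\kappa,m,n\}\big)D .
\end{equation}

\subsection{Changing the training set}

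For an arbitrary finite training set $\cI$, let $S=\sum_{\cI}\vp_\alpha\vp_\alpha^T$ and $R=(S+z)^{-1}$. The ridge solution minus $\bar\theta$ is $v=R(\sum_{\cI}\vp_\alpha\xi_\alpha-z\bar\theta)$. Define the residuals $r_\alpha=\vp_\alpha^Tv-\xi_\alpha$ for all $\alpha$, and let $\hat D=\sum_{\cI}|\xi_\alpha|^2+\lambda\|\bar\theta\|^2$. By \eqref{eq:sector}, $\|(S+\lambda)R\|\le2$. Together with Cauchy--Schwarz, this gives
\begin{equation}\label{eq:energy}
\|(S+\lambda)^{1/2}v\|^2\le4\hat D,\qquad \sum_{\alpha\in\cI}|r_\alpha|^2\le10\hat D .
\end{equation}
Let primes refer to a second training set $\cI'$. Subtracting the two normal equations gives
\begin{equation}\label{eq:diff}
(S'+z)(v-v')=\sum_{\cI'\setminus\cI}\vp_\alpha r_\alpha-\sum_{\cI\setminus\cI'}\vp_\alpha r_\alpha .
\end{equation}
Therefore
\begin{equation}\label{eq:stab}
\sqrt\lambda\,\|v-v'\|\le\|(S'+\lambda)^{1/2}(v-v')\|\le2\sqrt\kappa\sum_{\alpha\in\cI\triangle\cI'}|r_\alpha| .
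\end{equation}
A superscript $(i)$ means that $\eps_i$ is flipped, and a superscript $-i$ that the $i$th training sample is deleted. Note that $v^{-i}$ does not depend on $\eps_i$.

Suppose first that $\kappa\le1$. We have $v=R\sum_i(\vp_i\xi_i-\E\vp\xi)$ and $\|S^{1/2}R\|^2\le4\kappa$, so $\E Y\le4\kappa D$. By symmetry, \eqref{eq:energy} and \eqref{eq:stab},
\[
\E X=\sum_i\E|\vp_i^Tv^{(i)}|^2\le2\E Y+8\sum_i\E\|v-v^{-i}\|^2\le8\kappa D+320\kappa^2D .
\]
This proves \eqref{eq:goal} for $\kappa\le1$. From now on, $\kappa\ge1$. In the next lemma any fixed power of $\kappa$ would suffice.

\begin{lemma}\label{lem:dir}
$\sum_i\E\|(1+T)^{1/2}(v-v^{(i)})\|^2\le C\kappa^7D$.
\end{lemma}

\begin{proof}
By symmetry, we may replace $v^{(i)}$ by $v^{-i}$ at the cost of a factor $4$. We have
\[
1+T\preceq3\kappa(S^{-i}+\lambda)+\sum_{j\ne i}\tilde\vp_j\tilde\vp_j^T .
\]
The first term contributes at most $C\kappa^2D$, by \eqref{eq:energy} and \eqref{eq:stab}.

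For the second term, take $n+1$ independent samples indexed by $0,\dots,n$. For the rest of this proof, $S$, $R$ and $r_i$ refer to this enlarged training set. The contribution equals $n(n-1)\E|\vp_0^T(v^{-0}-v^{-01})|^2$, where $-01$ denotes deletion of samples $0$ and $1$. By \eqref{eq:diff}, $v^{-0}-v^{-01}=-R^{-01}\vp_1r_1^{-0}$. Two applications of the Sherman--Morrison formula give
\[
\vp_0^TR^{-01}\vp_1=(1+\vp_1^TR^{-01}\vp_1)(1+\vp_0^TR^{-0}\vp_0)\,\vp_0^TR\vp_1 .
\]
Each bracket has modulus at most $3\kappa$. Also $|r_1^{-0}|\le|r_1|+2\kappa|r_0|$ by \eqref{eq:stab}. By exchangeability, the contribution is at most
\[
C\kappa^6\,\E\sum_{i,j=0}^n|\vp_i^TR\vp_j|^2|r_j|^2 .
\]
Now use $\sum_i|\vp_i^TR\vp_j|^2=\|S^{1/2}R\vp_j\|^2\le4\kappa$ and \eqref{eq:energy}.
\end{proof}

\subsection{The discrepancy between the two samples}

For $\ell>0$, define
\[
W=(\ell+T)^{-1/2},\qquad g_\alpha=W\vp_\alpha,\qquad \Delta=W(\tilde S-S)W=\sum_\alpha s_\alpha g_\alpha g_\alpha^T,
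\]
where $s_\alpha=-1$ on the training set and $s_\alpha=1$ off it. The vectors $g_\alpha$ do not depend on $\eps$, and
\begin{equation}\label{eq:frame}
\|g_\alpha\|^2\le\frac1\ell,\qquad \sum_\alpha g_\alpha g_\alpha^T\preceq1,\qquad \|\Delta\|\le1,\qquad 1-\Delta=W(\ell+2S)W .
\end{equation}
We write $\E_\eps$ for the mean over the signs alone. Functions of $\eps$ are identified with multilinear polynomials, and $\partial_j$ is the derivative in $\eps_j$. Thus $|\partial_jP|=\frac12|P-P^{(j)}|$.

\begin{lemma}\label{lem:mom}
For every integer $p\ge1$ and every vector $x$ not depending on $\eps$,
\[
\E_\eps\|\Delta^px\|^2\le(8p/\ell)^p\|x\|^2 .
\]
Moreover, $\Gamma=\lambda_{\max}(\tilde S-3S)_+$ satisfies $\E_\eps\Gamma\le CL_\infty$.
\end{lemma}

\begin{proof}
Write $\Delta=\sum_i\eps_iH_i$ with $H_i=g_{i,-1}g_{i,-1}^T-g_{i,1}g_{i,1}^T$. By \eqref{eq:frame}, $\sum_iH_i^2\preceq2/\ell$. On the $L^2$ space of vector-valued functions of $\eps$, multiplication by $\eps_i$ equals $\partial_i+\partial_i^*$. Hence $\Delta=\mathcal H+\mathcal H^*$ with $\mathcal H=\sum_iH_i\partial_i$. If $w$ has degree at most $p$, then
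\[
\E_\eps\|\mathcal Hw\|^2\le\frac2\ell\sum_i\E_\eps\|\partial_iw\|^2\le\frac{2p}\ell\,\E_\eps\|w\|^2 .
\]
By duality, $\mathcal H^*$ obeys the same bound on functions of degree at most $p-1$. Applying $\Delta$ to $x$ a total of $p$ times proves the first claim.

If $\Gamma>\ell$, then $\Delta$ has an eigenvalue above $1/2$. The range of $\Delta$ lies in the span of the $g_\alpha$, so
\[
\Pr\nolimits_\eps(\Gamma>\ell)\le4^p\,\E_\eps\operatorname{tr}\Delta^{2p}\le\min\{m,2n\}(32p/\ell)^p .
\]
Thus $\Pr_\eps(\Gamma>32ep)\le\min\{m,2n\}e^{-p}$ for every $p\ge1$, which gives the second claim.
\end{proof}

By \eqref{eq:energy}, $X\le3Y+\Gamma\|v\|^2\le(12+4\kappa\Gamma)\hat D$. Enlarge $\hat D$ by summing over all $2n$ samples, so that it no longer depends on $\eps$. Lemma~\ref{lem:mom} then gives $\E X\le C\kappa L_\infty D$. To finish the proof of \eqref{eq:goal}, we must show
\begin{equation}\label{eq:goal2}
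\E X\le C\kappa\log(e+\kappa)D .
\end{equation}

\subsection{Stable weights do not concentrate on rare events}

In the next lemma each $Q_i$ is small on average, although some $Q_i$ may be large for most $\eps$. The lemma says that weights which are stable under changes of blocks of signs cannot single out these indices. The idea is suggested by the hybrid argument for quantum search \cite{BBBV}. The truncation to influential coordinates comes from the proof of Friedgut's theorem \cite{Fr}.

We use two forms of hypercontractivity \cite[Theorems 9.21 and 9.22]{OD}: a real polynomial $P$ of degree at most $\nu$ on the uniform cube satisfies $\|P\|_{16}\le15^{\nu/2}\|P\|_2$ and $\|P\|_2\le e^\nu\|P\|_1$.

\begin{lemma}\label{lem:chain}
Let $\nu\ge1$ and $0<\eta\le\tau$. Let $Q_1,\dots,Q_n\ge0$ be polynomials of degree at most $\nu$ on $\{\pm1\}^n$ with $\E_\eps Q_i\le\eta$. Suppose that the matrix $c_{ij}=\E_\eps|\partial_jQ_i|$ has all row and column sums at most $\tau$. Let $\rho_1,\dots,\rho_n\ge0$ be functions such that
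\begin{equation}\label{eq:block}
\rho_i(\eps')\le\Lambda|B|\sum_{j\in B}\rho_j(\eps)
\end{equation}
whenever $i\in B$ and $\eps,\eps'$ agree outside $B$. Then
\[
\E_\eps\sum_i\rho_iQ_i\le C^\nu\Lambda^{1/16}\sqrt{\tau\eta}\ \E_\eps\sum_i\rho_i .
\]
\end{lemma}

\begin{proof}
For $k\ge0$, let $B_{ik}=\{i\}\cup\{j:c_{ij}\ge\tau2^{-k}\}$. Each $B_{ik}$ has at most $2^{k+1}$ elements, and each $j$ lies in at most $2^{k+1}$ of the sets $B_{1k},\dots,B_{nk}$. Let $Q_{ik}$ be the conditional mean of $Q_i$ given the signs in $B_{ik}$. Put $Q_{i,-1}=0$ and $M_{ik}=Q_{ik}-Q_{i,k-1}$. Then $Q_i=\sum_{k\ge0}M_{ik}$, with finitely many nonzero terms.

Each $M_{ik}$ is a sum of some of the monomials of $Q_i$, so $\|M_{ik}\|_2\le\|Q_i\|_2\le e^\nu\eta$. For $k\ge1$, each of these monomials contains a variable outside $B_{i,k-1}$. Hence
\[
\|M_{ik}\|_2^2\le\sum_{j\notin B_{i,k-1}}\|\partial_jQ_i\|_2^2\le e^{2\nu}\sum_{j\notin B_{i,k-1}}c_{ij}^2\le e^{2\nu}\tau^22^{1-k}.
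\]
The final bound also holds for $k=0$, since $\eta\le\tau$. Taking the geometric mean of the two bounds and applying hypercontractivity,
\[
\|M_{ik}\|_{16}\le C^\nu\sqrt{\tau\eta}\,2^{-k/4}.
\]

Let $\rho^*_{ik}$ be the maximum of $\rho_i$ over the signs in $B_{ik}$, with the other signs fixed. It is independent of $M_{ik}$. By \eqref{eq:block}, $\sum_i\rho^*_{ik}\le\Lambda4^{k+1}\sum_j\rho_j$. H\"older's inequality now gives
\begin{align*}
\E_\eps\sum_i\rho_i|M_{ik}|
&\le\Big(\E_\eps\sum_i\rho_i\Big)^{15/16}\Big(\sum_i\E_\eps\rho_{ik}^*\ \E_\eps M_{ik}^{16}\Big)^{1/16}\\
&\le C^\nu\Lambda^{1/16}\sqrt{\tau\eta}\ 2^{k/8-k/4}\ \E_\eps\sum_i\rho_i .
\end{align*}
Summing over $k$ proves the lemma.
\end{proof}

\subsection{The dimension-free bound}

We prove \eqref{eq:goal2}. Let $p=\lceil\log(e+\kappa)\rceil$ and $\ell=A_0p$, where the absolute constant $A_0\ge128$ is chosen at the end. Below, $C$ does not depend on $A_0$. Fixed powers of $\kappa$ and $p$ are at most $C^p$. Define
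\[
w_0=W^{-1}v,\qquad w_k=\Delta^kw_0,\qquad N_k=(\E\|w_k\|^2)^{1/2}.
\]
These numbers are finite by \eqref{eq:energy}. We have $g_\alpha^Tw_0=\vp_\alpha^Tv$ and $\|w_0\|^2=\ell\|v\|^2+X+Y$. It therefore suffices to show that $N_0^2\le8\ell\kappa D$. We will apply Lemma~\ref{lem:chain}, given the $2n$ samples, to
\[
Q_i=\ell\sum_{\alpha\in i}\|\Delta^pg_\alpha\|^2,\qquad
\rho_i=\sum_{\alpha\in i}\Big(|\xi_\alpha|^2+\sum_{k=0}^{p+1}|g_\alpha^Tw_k|^2\Big).
\]

\paragraph{Step 1: the polynomials.}
Each $Q_i$ has degree at most $2p$, and $\E_\eps Q_i\le\eta:=2(8/A_0)^p$ by Lemma~\ref{lem:mom}. For $\Delta'=\Delta^{(j)}$ we have
\begin{equation}\label{eq:tel}
\Delta-\Delta'=2\sum_{\beta\in j}s_\beta g_\beta g_\beta^T,\qquad
\Delta^k-\Delta'^k=\sum_{a=0}^{k-1}\Delta^a(\Delta-\Delta')\Delta'^{\,k-1-a}.
\end{equation}
Use this with $k=2p$. Since $2|xy|\le x^2+y^2$ and $\Delta'$ has the same law as $\Delta$,
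\[
\E_\eps|\partial_jQ_i|\le\ell\sum_{\alpha\in i}\sum_{\beta\in j}\sum_{a=0}^{2p-1}\E_\eps(g_\alpha^T\Delta^ag_\beta)^2 .
\]
The right side is symmetric in $i$ and $j$. By \eqref{eq:frame}, its sum over $j$ is at most $\tau:=4p$.

\paragraph{Step 2: the weights.}
Let $\eps'$ agree with $\eps$ outside $B$, and let $\alpha\in i\in B$ and $k\le p+1$. Put $\Theta^2=|B|\sum_{j\in B}\rho_j(\eps)$ and $h=v'-v$. Then $\sum_{\beta\in B}|r_\beta|\le2\Theta$, so \eqref{eq:stab} gives
\[
\|(S'+\lambda)^{1/2}h\|\le4\sqrt\kappa\,\Theta,\qquad \|h\|\le4\kappa\Theta .
\]
We have $\|W(\ell+2S')^{1/2}\|^2\le2$ and $\ell+2S'\preceq\ell\kappa(S'+\lambda)$. Hence
\[
\|(1-\Delta')W^{-1}h\|=\|W(\ell+2S')h\|\le C\sqrt\ell\,\kappa\Theta .
\]
Writing $\Delta'^k=1-\sum_{a<k}\Delta'^a(1-\Delta')$, we obtain
\[
|g_\alpha^T\Delta'^kW^{-1}h|\le|\vp_\alpha^Th|+Ck\kappa\Theta\le Cp\kappa\Theta .
\]
Telescoping in the form $\Delta'^k-\Delta^k=\sum_{a<k}\Delta'^a(\Delta'-\Delta)\Delta^{k-1-a}$ also gives
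\[
|g_\alpha^T(\Delta'^k-\Delta^k)w_0|\le\frac2\ell\sum_{a<k}\sum_{\beta\in B}|g_\beta^Tw_{k-1-a}|\le C\Theta .
\]
Adding the last two bounds, $|g_\alpha^T(w_k'-w_k)|\le Cp\kappa\Theta$. So \eqref{eq:block} holds with $\Lambda=Cp^3\kappa^2$. Since $\E\sum_i\rho_i\le2D+(p+2)N_0^2$, Lemma~\ref{lem:chain} yields
\begin{equation}\label{eq:rare}
\E\sum_i\rho_iQ_i\le C^pA_0^{-p/2}(D+N_0^2).
\end{equation}

\paragraph{Step 3: two cases.}
Suppose first that $N_1\le N_0/2$. By \eqref{eq:frame} and \eqref{eq:energy},
\[
\tfrac12N_0^2\le\E\,w_0^*(1-\Delta)w_0=\E(\ell\|v\|^2+2Y)\le4\ell\kappa D,
\]
as required. Suppose from now on that $N_1>N_0/2$. Cauchy--Schwarz gives $N_k^2\le N_{k-1}N_{k+1}$, and hence
\begin{equation}\label{eq:grow}
N_k\le2N_{k+1}\qquad\text{for all }k\ge0 .
\end{equation}
We show that in this case $N_0^2\le D$.

\paragraph{Step 4: exchanging one pair.}
We use an exchangeable pair identity in the style of \cite{MJCFT}. In a term indexed by $\alpha\in i$, a prime now means that $\eps_i$ is flipped. We have
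\[
N_{p+1}^2=\sum_\alpha\E\,s_\alpha\,\overline{g_\alpha^Tw_{p+1}}\;g_\alpha^Tw_p .
\]
The flip reverses $s_\alpha$ and preserves the law. For any square-integrable $P_1,P_2$, it follows that
\[
|\E s_\alpha P_1P_2|=\tfrac12|\E s_\alpha(P_1P_2-P_1'P_2')|\le\tfrac12\E|P_1-P_1'||P_2|+\tfrac12\E|P_2-P_2'||P_1| .
\]
Thus, for $(k,l)$ equal to $(p,p+1)$ or $(p+1,p)$,
\begin{equation}\label{eq:stein}
N_{p+1}^2\le\sum_\alpha\E\,|g_\alpha^T(w_k-w_k')|\,|g_\alpha^Tw_l| .
\end{equation}

For $0\le a\le p$ and $\alpha\in i$, H\"older's inequality for the spectral measure of $\Delta$ gives
\[
\sqrt\ell\,\|\Delta^ag_\alpha\|\le\min\{1,Q_i^{a/(2p)}\}\le4^{-a}+4^p\sqrt{Q_i}.
\]
The last step follows by treating $Q_i\le16^{-p}$ and $Q_i>16^{-p}$ separately. Since $k\ge p$ and $\ell+T\preceq\ell(1+T)$, we also have
\[
|g_\alpha^T\Delta^k(w_0-w_0')|\le\sqrt{Q_i}\,\|(1+T)^{1/2}(v-v')\| .
\]
Insert these bounds and \eqref{eq:tel} into $w_k-w_k'=\Delta^k(w_0-w_0')+(\Delta^k-\Delta'^k)w_0'$. This gives
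\begin{equation}\label{eq:split}
|g_\alpha^T(w_k-w_k')|\le\frac2\ell\sum_{a<k}4^{-a}\sum_{\beta\in i}|g_\beta^Tw'_{k-1-a}|+\sqrt{Q_i}\,G_i,
\end{equation}
where $G_i=\|(1+T)^{1/2}(v-v')\|+4^p\sqrt{\rho_i'}$. By Lemma~\ref{lem:dir} and $\E\rho_i'=\E\rho_i$,
\[
\E\sum_iG_i^2\le C^p(D+N_0^2).
\]

Now substitute \eqref{eq:split} into \eqref{eq:stein}. By Cauchy--Schwarz, invariance under each flip, \eqref{eq:frame} and \eqref{eq:grow}, the first term contributes at most
\[
\frac4\ell\sum_{a<k}4^{-a}N_{k-1-a}N_l\le\frac8\ell\sum_{a\ge0}4^{-a}2^{a+2}N_{p+1}^2=\frac{64}\ell N_{p+1}^2\le\tfrac12N_{p+1}^2 .
\]
By \eqref{eq:rare}, the second term contributes at most
\[
\Big(2\,\E\sum_iG_i^2\Big)^{1/2}\Big(\E\sum_i\rho_iQ_i\Big)^{1/2}\le C^pA_0^{-p/4}(D+N_0^2).
\]
Using \eqref{eq:grow} once more,
\[
N_0^2\le4^{p+1}N_{p+1}^2\le(CA_0^{-1/4})^p(D+N_0^2).
\]
Choose $A_0$ so that $CA_0^{-1/4}\le1/2$. Then $N_0^2\le D$. This proves \eqref{eq:goal2} and Proposition~\ref{prop:ridge}. \qed

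\section{The lower bound for the leading eigenfunction}\label{app:eig}

We prove Theorem~\ref{thm:lower}(b). Let $m=n$ and $V=\mathbb F_2^{2n}$. Let $\chi$ be the random function $x\mapsto\pm(-1)^{u\cdot x}$ on $V$, where the sign and $u\in V$ are independent and uniform. Then $\E\chi(x)=0$ and $\E\chi(x)\chi(x')=\one\{x=x'\}$.

For up to $n$ independent copies $\chi_j$, the vectors $u_j$ are linearly independent with probability at least $1-2^{-n}$. In that case, the values $\chi_j(x)$ at a uniform point $x\in V$ are independent uniform signs.

\subsection{Early times}

Let $t<An$, with $A$ fixed in the next subsection. It suffices to obtain an error of order $1/n$. Take $\pi$ uniform on $V$ and the features $\frac12(1+\chi)$. Then $\psi_1\equiv1$ and $\mu_1\ge1/4$. On the event above, every function $\sum_jc_j(1+\chi_j)$ has error
\[
\Big(\sum_jc_j-1\Big)^2+\sum_jc_j^2\ge\frac1{n+1}.
\]

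\subsection{Late times}

We use the following case of \cite[Theorem 5.39]{Ver}. An $n_1\times k$ matrix of independent uniform signs has smallest singular value at least $\sqrt{n_1}-C\sqrt k-s$, with probability at least $1-2e^{-cs^2}$. Fix an absolute constant $0<q\le1/8$ so small that, for $n_1\ge n/4$ and $k\le2qn+1$, this singular value is at least $\sqrt n/4$ with probability tending to one. We then take $A$ large, and finally $n\ge A$ large. Below, $C$ does not depend on $A$.

Let $t\ge An$. Take $N,\varrho,\delta$ from \eqref{eq:par} and put $\gamma=n^{-1/2}$. The input space consists of $V$, with total mass $1/2$ spread uniformly, the $N$ sites of mass $\varrho$ each, and the point $*$. Extend $\chi$ by zero off $V$, and extend the sign features of Section~\ref{sec:ex} by zero on $V$. A feature is
\[
\tfrac12(\one_V-\gamma\one_*)\quad\text{(type I)},\qquad
\tfrac12(\one_V+\gamma\one_*+\chi)\quad\text{(type II)},\qquad\text{or a sign feature},
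\]
with probabilities $q$, $q$ and $1-2q$.

The kernel vanishes between $V$ and its complement. On $V\times V$ it equals $\frac q2+\frac q4\one\{x=x'\}$. The leading eigenfunction of this block is proportional to $\one_V$, with eigenvalue at least $q/4$. The other block has trace at most $\gamma^2+N\delta^2+N\varrho\le3/A<q/4$. Hence $\psi_1=\sqrt2\,\one_V$ and $\mu_1\ge q/4$. By linearity, we may use the target $\one_V$.

Consider the following events:
\begin{itemize}
\item exactly one site $k^*$ is missed, and $\hat C\succeq\frac12$;
\item at least $n/4$ samples lie in $V$, and at least $n/4$ equal $*$;
\item each of types I and II has between $qn/2$ and $2qn$ features;
\item the matrix with rows $(1,(\chi_j(x_i))_j)$, for $x_i\in V$ and $j$ of type II, has smallest singular value at least $\sqrt n/4$.
\end{itemize}
The first has probability at least $1/4-16/A$, as in Proposition~\ref{prop:ex}. The others have probability tending to one, uniformly in $t$. For the last event, multiply the rows by independent signs. This preserves the singular values and, when the $u_j$ are linearly independent, produces a matrix of independent signs. So all four events hold with probability at least $1/8$. Assume that they do.

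Equal coefficients on the type I features represent $\one_V-\gamma\one_*$ with squared norm at most $8/q$. Adding the vector from \eqref{eq:spike} gives an exact fit of the data. By \eqref{eq:basic},
\[
\hL(\theta_t)\le\frac8{qt}+\frac{2\gamma^2}A\le\frac C{An}.
\]
Write the part of $\hat f_t$ coming from types I and II as
\[
c_0(\one_V-\gamma\one_*)+\sum_{j\ge1}c_j(\one_V+\gamma\one_*+\chi_j),\qquad \beta=\sum_{j\ge1}c_j .
\]
The singular value bound gives $(c_0+\beta-1)^2+\sum_{j\ge1}c_j^2\le16\hL(\theta_t)$. By Cauchy--Schwarz, $|\beta|$ and $|c_0-1|$ are at most $C/\sqrt A$. The training error also gives
\[
|\hat f_t(*)|\le\frac{C\gamma}{\sqrt A},\qquad
\delta\sum_{k\ne k^*}|\hat f_t(k)|\le\delta\sqrt{Nn\hL(\theta_t)}\le\frac{C\gamma}{\sqrt A}.
\]
On the other hand, $\hat f_t(*)=\gamma(\beta-c_0)+\delta\sum_k\hat f_t(k)$. It follows that $\delta\hat f_t(k^*)\ge\gamma(1-C/\sqrt A)\ge\gamma/2$. The site $k^*$ therefore contributes an error of at least
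\[
\frac{\varrho\gamma^2}{4\delta^2}=\frac{\varrho t}{4An}\ge c\,\frac{tL}{n^2}.
\]
Since $tL/n^2\ge1/n$ for $t\ge An$, this proves Theorem~\ref{thm:lower}(b). \qed

\end{document}
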